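# The price of adaptivity: large-alphabet distribution estimation over all permutation classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard benchmark for estimating a distribution on $k$ categories is an oracle that knows the probabilities but not their labels. At a single sample size, no estimator stays within a constant factor of this oracle's KL-risk. We show that a multiplicative guarantee does hold for the *cumulative* KL-risk, and we find the best factor. For every i.i.d. source and every horizon $n$, one estimator has cumulative risk at most
$$(1+o(1))\Big(1+\frac{\log n}{2\log k}\Big)$$
times the oracle's, plus $o(1)$. The $o(1)$ terms vanish as $k\to\infty$, uniformly in $n$ and in the source, and the factor is asymptotically optimal.

The oracle's cumulative risk, divided by $\log k$, defines an effective dimension $d^*$. At a single sample size, a second, linear-time estimator exceeds the oracle's risk by at most $(\frac12+o(1))\,d^*/n+O(\log^{20}k)/n$. The constant $\frac12$ is sharp, and a remainder of order at least $(\log k)/n$ is unavoidable.

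## 1 Introduction

Learning a categorical distribution involves two tasks. One is to find its *shape*, the multiset of its probabilities. The other is to find its *labeling*, which says which category receives which probability. Most assumptions that make a large alphabet manageable concern only the shape. Sparsity, small entropy and power-law tails are all of this kind.

Falahatgar, Ohannessian, Orlitsky and Pichapati [FOOP17] asked for estimators that benefit from such structure without being told about it. They showed that absolute discounting adapts to classes defined by the expected number $d$ of distinct categories. They also showed that it adapts to the much smaller classes formed by the relabelings of one power law. They observed that adaptivity has a price, which depends on how finely the distributions are divided into classes.

What is the price of adapting to *every* shape? This is the finest division that treats the categories symmetrically, so an answer covers all assumptions on the shape at once. At a single sample size the price is unbounded, as the lower bound of [OS15] indicates. This is one reason why [YFT25] replaces permutation classes by other neighborhoods.

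We show that the obstruction disappears when one compares areas under learning curves. For large $k$, the price of adapting to all shapes is then asymptotically $1+\frac12\log_k n$. In particular, with $n\le k$ samples, not knowing the shape raises the cumulative risk by at most about one half, whatever the distribution.

The formula has a simple reading. A label costs $\log k$ nats, so an oracle with cumulative risk $R$ has in effect learned $d^*=R/\log k$ labels. Our results say that the unknown shape costs no more than $d^*$ ordinary real parameters. This means $\frac{d^*}{2}\log n$ cumulatively, and $\frac{d^*}{2n}$ at sample size $n$, up to the remainders stated below.

Section 2 gives the framework and related work. Section 3 defines the estimators and Section 4 lists the contributions. Sections 5 to 7 state the results, and the appendices prove them.

## 2 Optimality up to relabeling

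**Problem setting** We observe $X^n=X_1,\dots,X_n$, drawn i.i.d. from an unknown $p$ in the simplex $\Delta_k$. The number of categories $k$ is known, and the sample size is fixed rather than Poisson. An estimator $q$ maps each finite sequence to a distribution on $[k]$.

*General notation:* Logarithms are natural. We write
$$L:=\log k,\qquad \Lambda:=\log(nk).$$
The uniform distribution is $u$, and $\mu_j$ is the count of category $j$. The number of distinct categories observed is $D$, and $d=\mathbb E[D]$. The letter $C$ denotes absolute constants that may change from line to line. **Unless stated otherwise, all results assume $k\ge k_0$, for an absolute constant $k_0$.**

**KL-risk** The risk and the cumulative risk of $q$ are
$$r_n(p,q):=\mathbb E\,\mathsf{KL}(p\|q(X^n)),\qquad R_n(p,q):=\sum_{t=0}^{n-1}r_t(p,q).$$
Multiplying the successive predictions of $q$ gives a probability $q[x^n]$ for each sequence. Writing $p[x^n]$ for the true probability, we have $R_n(p,q)=\mathbb E\log(p[X^n]/q[X^n])$. Cumulative risk is therefore also the redundancy of compression.

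**Minimax** For a class $\mathcal P$, let $r_n(\mathcal P,q)=\sup_{p\in\mathcal P}r_n(p,q)$ and $r_n(\mathcal P)=\inf_q r_n(\mathcal P,q)$. Define $R_n(\mathcal P,q)$ and $R_n(\mathcal P)$ likewise. The full simplex is treated in [BS04, Pan04].

The *permutation class* $\mathcal P_p$ consists of the relabelings $p^\pi=(p_{\pi(1)},\dots,p_{\pi(k)})$. Draw $\pi$ uniformly and sample from $p^\pi$. The Bayes estimator $q^*=\mathbb E[p^\pi\mid X^n]$ commutes with relabeling. It thus has constant risk on $\mathcal P_p$ and is minimax there. We call it the *oracle*. Its risks are
$$r_n(\mathcal P_p)=I(\pi;X_{n+1}\mid X^n),\qquad R_n(\mathcal P_p)=I(\pi;X^n). \tag{1}$$
The first equals $H(X_{n+1}\mid X^n)-H(p)$, so it is non-increasing in $n$. Hence $R_n(\mathcal P_p)$ is non-decreasing and concave in $n$, and $n\,r_n(\mathcal P_p)\le R_n(\mathcal P_p)$.

**Adaptive** We define the *price of adaptivity* to all permutation classes by
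$$\rho(n,k):=\inf\big\{\rho\ge0:\ \exists q\ \ \forall p\in\Delta_k,\ \ R_n(p,q)\le\rho\,R_n(\mathcal P_p)+1\big\}.$$
Some additive allowance is needed, because $R_n(\mathcal P_u)=0$.

Earlier multiplicative guarantees concern particular families. These include power laws and classes defined by $d$ [FOOP17], envelope classes [BGO15], and relabeled Zipf laws under cumulative risk [FFUS26]. The guarantee of [YFT25] covers all distributions, but its benchmark is the minimax risk over additive perturbations of $p$. For Gaussian means, [JZ09] proves ratio optimality against the best separable rule, under moment conditions and when that rule's risk is not too small.

**Competitive** The known general guarantees against the permutation oracle are additive. The worst-case excess risk has order $\min\{k/n,n^{-2/3}\}$ up to logarithmic factors [OS15, HNSW25]. The bound of [HO19] is $\tilde O(D_\Phi/n)$, where $D_\Phi$ is the number of distinct count values. For cumulative risk, pattern coding gives an excess of $\tilde O(n^{1/3})$ [ADO12].

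These terms can far exceed the oracle's risk. For example, when $p=u$ and $n=k^3$, they are of order at least $k/n$ per sample and $k$ in total, although the oracle loses nothing. Our bounds there are $O(L^{20}/n)$ and $o(1)$. On other distributions the additive bounds are the smaller ones, so neither kind of guarantee implies the other.

## 3 Two estimators

**The mixture estimator** We first put a prior on shapes, in the manner of two-part codes [BC91]. Let $\omega$ be the distribution on $\mathbb Z$ with $\omega(z)\propto 1/\big((|z|+2)\log^2(|z|+2)\big)$.

A *coded shape* consists of integers $K_-,K_+,b\ge0$ and positive integers $m_c,a_c$ for $-K_-\le c\le K_+$, such that $\sum_c m_c=k$ and $a_0=2^b$. It defines a random distribution as follows. Each category independently picks an index $c$ with probability $m_c/k$ and receives the weight $a_c^2/m_c$. The weights are then normalized.

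For $c\ne0$, let $c'$ be the adjacent index on the side of $0$, and put $z_c=a_c-\lfloor a_{c'}\sqrt{m_c/m_{c'}}\rfloor$. Give the coded shape the mass
$$\Omega=\omega(K_-)\,\omega(K_+)\,\omega(b)\prod_{c\ne0}\omega(m_c)\,\omega(z_c). \tag{2}$$
The integers in (2) determine the coded shape, so these masses sum to at most one. Normalize them, and let $q^{\rm sh}$ be the Bayes estimator of the resulting prior on $\Delta_k$.

Next, let $q^{\rm AD}$ be absolute discounting [NEK94] with discount $\frac12$. After $t$ samples, it gives $(\mu_j-\frac12)/t$ to each seen category and $D/(2t(k-D))$ to each unseen one. We take it to be uniform when $D\in\{0,k\}$. With $\alpha=\frac13e^{-\sqrt L}$, define
$$q^{\rm mix}[x^n]=(1-2\alpha)\,k^{-n}+\alpha\,q^{\rm AD}[x^n]+\alpha\,q^{\rm sh}[x^n]. \tag{3}$$
This estimator depends only on $k$. We do not claim that it can be computed efficiently.

**The binned estimator** Our second estimator, $q^{\rm bin}$, uses held-out estimation [JM85] where many categories have similar counts, and discounted counts elsewhere. If $n<L^8$, it outputs $u$.

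Otherwise, hold out the last $n_2=\lceil nL^{-7}\rceil$ samples. Let $\mu_j$ be the counts in the first $n_1=n-n_2$ samples, and let $\nu_j$ be the held-out counts. Group the categories into *bins* by the value of $\lfloor L^3\sqrt{\mu_j}\rfloor$. A bin $B$ is *crowded* if $|B|\ge L^9$, and *thin* otherwise. For $j\in B$, set
$$W_j=\begin{cases}\dfrac{n_1}{n_2+1}\cdot\dfrac{1+\sum_{i\in B}\nu_i}{|B|}&\text{if $B$ is crowded},\\[3mm] \max\{\mu_j-\frac12,\,1\}&\text{if $B$ is thin},\end{cases} \tag{4}$$
and output $W/\sum_jW_j$. This takes $O(n+k)$ arithmetic operations.

## 4 Contributions

- We prove a multiplicative bound on cumulative risk, valid for all permutation classes and all horizons, whose additive term vanishes as $k$ grows. [Section 5, Theorem 1]
- We express the oracle's cumulative risk by a one-dimensional formula, with relative error vanishing uniformly in $p$ as $n,k\to\infty$. [Section 5, Theorem 2]
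- We give a matching lower bound. This determines $\rho(n,k)$ as $k\to\infty$, uniformly in $n$. [Section 6, Theorem 4 and Corollary 5]
- At a single sample size, we bound the excess risk by about $d^*/(2n)$, plus a polylogarithmic term over $n$. We show that the constant is sharp and that a logarithmic term is necessary. [Section 7, Theorems 6 and 8]

## 5 Upper bound and adaptivity

**Theorem 1** (Upper bound)**.** *For all $k\ge k_0$, $n\ge1$ and $p\in\Delta_k$,*
$$R_n(p,q^{\rm mix})\le\big(1+CL^{-1/7}\big)\Big(1+\frac{\log n}{2\log k}\Big)R_n(\mathcal P_p)+e^{-\sqrt L}.$$

If a class $\mathcal P$ is permutation-invariant, then $\mathcal P_p\subseteq\mathcal P$ for each $p\in\mathcal P$. The same inequality therefore holds between $R_n(\mathcal P,q^{\rm mix})$ and $R_n(\mathcal P)$. Up to the vanishing additive term, one code is thus rate optimal on every such class when $n\le k^{O(1)}$. It is optimal to the constant when $n=k^{o(1)}$.

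The proof rests on two facts about the oracle. The first reduces its average over $k!$ permutations to a one-dimensional mixture. Put
$$J_n(p):=\sum_{j=1}^k\mathsf{KL}\big(\mathrm{Poi}(np_j)\,\|\,f\big),\qquad f:=\frac1k\sum_{j=1}^k\mathrm{Poi}(np_j),$$
and let $\kappa:=k\log k/\log k!=1+O(1/L)$.

**Theorem 2** (The oracle's risk)**.** *For all $k\ge2$, $n\ge1$ and $p\in\Delta_k$,*
$$\Big(1-\frac1{2\sqrt n}\Big)R_n(\mathcal P_p)\le J_n(p)\le\kappa\,R_n(\mathcal P_p).$$

This follows quickly from the sharp entropy inequality for permutations of Bristiel and Caputo [BC24]. Earlier comparisons of permutation mixtures with product mixtures [GR09, HN24] bound an additive error that depends on the spread of the components. Here the error is relative, and no condition on $p$ is needed.

The second fact is that the oracle barely improves on the uniform guess until it has gathered information comparable to one label.

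**Lemma 3** (Slow start)**.** *For all $k\ge k_0$, $t\ge0$ and $p\in\Delta_k$,*
$$r_t(\mathcal P_p)\ge\big(1-C\,R_t(\mathcal P_p)/L\big)\,\mathsf{KL}(p\|u).$$

The three components of (3) cover three regimes. If the oracle's cumulative risk is small, Lemma 3 shows that the uniform component suffices. If $n$ is very small, absolute discounting suffices. In the remaining case, we group the numbers $\sqrt{np_j}$ into short cells. Only the long gaps between cells are expensive to describe. Each costs us about $\frac12\log n$, and each adds about $\log k$ to a lower bound on the oracle's cumulative risk.

## 6 Lower bound and the exact price

The last trade-off is already tight for a few heavy categories over a flat background.

**Theorem 4** (Lower bound)**.** *Let $k\ge k_0$ and $n\ge1$, and let $m$ be an integer with $1\le m\le k^{1/10}$. Suppose that $m=1$ or $n\ge(m\Lambda)^5$. For every estimator $q$ there is a $p$ such that*
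$$R_n(\mathcal P_p)\le mL\qquad\text{and}\qquad R_n(p,q)\ge m\Big(L+\tfrac12\log n-C\log(m\Lambda)\Big).$$

Take $m=1$, and note that $\log\Lambda/\Lambda\le\log L/L$. Together with Theorem 1, this gives our main conclusion.

**Corollary 5** (Price of adaptivity)**.** *As $k\to\infty$, uniformly in $n\ge1$,*
$$\rho(n,k)=\big(1+O(L^{-1/7})\big)\Big(1+\frac{\log n}{2\log k}\Big).$$

The answer does not hinge on the allowance of one nat. When $n$ is a fixed positive power of $k$, larger values of $m$ give the same limit for any allowance between $1$ and $k^{o(1)}$.

## 7 Effective dimension and competitivity

We now return to a single sample size. Define the *effective dimension*
$$d^*=d^*_n(p):=R_n(\mathcal P_p)/\log k.$$
Theorem 2 evaluates it. It never exceeds the effective dimension $d$ of [FOOP17]. Indeed, the permutations that fix the observed categories give $q^*[x^n]\ge k^{-D}p[x^n]$, so $R_n(\mathcal P_p)\le dL$. It can be far smaller than $d$, and it is zero for the uniform distribution.

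**Theorem 6** (Excess risk)**.** *For all $k\ge k_0$, $n\ge1$ and $p\in\Delta_k$,*
$$r_n(p,q^{\rm bin})\le r_n(\mathcal P_p)+\Big(\frac12+\frac{C\log L}{L}\Big)\frac{d^*_n(p)}{n}+\frac{CL^{20}}n.$$

Note that $d^*/n$ is the average of the oracle's learning curve divided by $L$. Also $r_t(\mathcal P_p)\le r_t(\mathcal P)$ whenever $\mathcal P_p\subseteq\mathcal P$. This gives the following.

**Corollary 7.** *For $k\ge k_0$, $n\ge1$ and every permutation-invariant $\mathcal P\subseteq\Delta_k$, let $\bar r_n(\mathcal P)=\frac1n\sum_{t<n}r_t(\mathcal P)$. Then*
$$r_n(\mathcal P,q^{\rm bin})\le r_n(\mathcal P)+\frac{\bar r_n(\mathcal P)}{L}+\frac{CL^{20}}n.$$
*Hence $q^{\rm bin}$ is minimax optimal to the constant along any sequence of classes and sample sizes with $k\to\infty$, $n\,r_n(\mathcal P)/L^{20}\to\infty$ and $\bar r_n(\mathcal P)=o(L)\,r_n(\mathcal P)$.*

The last condition holds if $r_t(\mathcal P)\le A\,(n/(t+1))^\beta\, r_n(\mathcal P)$ for all $t<n$, with $A$ and $\beta\in[0,1)$ fixed. In [FOOP17], class-by-class competitivity is derived from a power law for the probabilities. Above the polylogarithmic threshold, a power-law bound on the learning curve is enough.

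Neither extra term of Theorem 6 can be dropped.

**Theorem 8** (Necessity of both terms)**.** *Let $k\ge k_0$ and let $q$ be any estimator.*

*(a) For each integer $1\le m\le k^{1/10}$, there are $n<k$ and $p$ with $r_n(\mathcal P_p)\le e^{-L^2}$, $d_n^*(p)\le m$ and*
$$r_n(p,q)\ge\Big(\frac12-\frac{C\log(mL)}L\Big)\frac mn.$$

*(b) There are $n$ and $p$ with $d_n^*(p)\le1$ and $r_n(p,q)\ge r_n(\mathcal P_p)+L/(50n)$.*

Take $m$ to be a large power of $L$ in part (a). Then the constant $\frac12$ cannot be lowered, even if one allows any fixed multiple of the oracle's risk and any polylogarithmic remainder. Part (b) shows that $L^{20}$ cannot be replaced by $o(L)$.

## 8 Conclusion

For cumulative KL-risk on a large alphabet, adaptivity to all permutation classes is possible, and its price is asymptotically $1+\frac12\log_kn$. The governing quantity is the number of labels that the oracle has learned. The same quantity controls the excess risk at a single sample size.

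These results are asymptotic in $k$. The threshold $k_0$ in our proofs is very large, and the estimators are not tuned for practice. The smallest remainder possible in Theorem 6 lies between $L/n$ and $L^{20}/n$, and we leave its order open. Summing Theorem 6 shows that $q^{\rm bin}$ attains the optimal cumulative factor with an additive term $CL^{20}(1+\log n)$. We do not know whether an efficient estimator attains the vanishing additive term of Theorem 1.

## A Proofs about the oracle

The proofs use the function $\ell(a,b)=a\log(a/b)-a+b$, the standard facts (T1)–(T5), and Lemma 14. These are collected in Appendix E.

### A.1 Proof of Theorem 2

Draw $\pi$ uniformly, and take $N\sim\mathrm{Poi}(n)$ samples from $p^\pi$. The count vector $\mu$ is sufficient and $N$ is independent of $\pi$, so $I(\pi;\mu)=\mathbb E\,R_N(\mathcal P_p)$. Also $I(\pi(a);\mu_a)=J_n(p)/k$ for each category $a$.

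Given $\pi$, the counts are independent, and the law of $\mu_a$ depends only on $\pi(a)$. This gives the first inequality below, and Lemma 14 gives the second:
$$\mathbb E\,R_N(\mathcal P_p)\le J_n(p)\le\kappa\,\mathbb E\,R_N(\mathcal P_p).$$
By concavity, $\mathbb E\,R_N(\mathcal P_p)\le R_n(\mathcal P_p)$. By concavity and monotonicity, $R_N(\mathcal P_p)\ge\min\{1,N/n\}R_n(\mathcal P_p)$. Finally, $\mathbb E\min\{1,N/n\}=1-\mathbb E|N-n|/(2n)\ge1-1/(2\sqrt n)$. ∎

### A.2 Proof of Lemma 3

Let $A$ be a doubly stochastic $k\times k$ matrix, and let $E=\sum_a\mathsf{KL}(A_{a\cdot}\|u)$. We claim that
$$\mathsf{KL}(Ap\|u)\le\frac{CE}{L}\,\mathsf{KL}(p\|u). \tag{5}$$

The claim implies the lemma. Take $A_{aj}=\Pr(\pi(a)=j\mid X^t)$. Then $Ap=q^*(X^t)$, and $E$ has mean at most $\kappa R_t(\mathcal P_p)$ by Lemma 14. Since $q^*$ is a posterior mean, $\mathsf{KL}(p\|u)=r_t(\mathcal P_p)+\mathbb E\,\mathsf{KL}(q^*\|u)$.

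To prove (5), let $\Psi(x)=\ell(1+|x|,1)$. This function is even and convex, with $\Psi(0)=0$. It has the following properties.

- By (T1), $\frac{x^2}{2(1+|x|)}\le\Psi(x)\le\frac{x^2}2$. Also $\Psi(x)\le\ell(1+x,1)\le4\Psi(x)$ for $x\ge-1$.
- Since $\Psi'$ is concave on $[0,\infty)$, we have $\Psi(3x)\le9\Psi(x)$. Hence $\Psi(x+y+z)\le3(\Psi(x)+\Psi(y)+\Psi(z))$.
- For $x\ge k^{1/4}$, we have $\Psi(x)\ge xL/5$.

Put $h_j=kp_j-1$ and $G_{aj}=kA_{aj}-1$. Then
$$F:=\sum_j\Psi(h_j)\le k\,\mathsf{KL}(p\|u),\qquad\sum_{a,j}\Psi(G_{aj})\le kE,\qquad k(Ap)_a-1=(Gh)_a/k.$$
Write $h=h'+h''$, where $h''$ keeps the entries above $k^{1/4}$. Write $G=G'+G''$, where $G''$ keeps the entries above $k^{1/2}$. Then $Gh=Gh''+G''h'+G'h'$, and we bound the three parts.

The numbers $h''_j/k$ are nonnegative, and their sum is at most $\min\{1,5F/(kL)\}$. By convexity,
$$\sum_a\Psi\big((Gh'')_a/k\big)\le\sum_j\frac{h''_j}{k}\sum_a\Psi(G_{aj})\le\frac{5EF}L.$$
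The matrix $G''/k$ is nonnegative, with row sums at most $1$ and total sum at most $5E/L$. By convexity again,
$$\sum_a\Psi\big((G''h')_a/k\big)\le\sum_{a,j}\frac{G''_{aj}}k\Psi(h'_j)\le\frac{5EF}L.$$
Lastly, $\sum_{a,j}(G'_{aj})^2\le4k^{3/2}E$ and $\sum_j(h'_j)^2\le4k^{1/4}F$. By Cauchy–Schwarz,
$$\sum_a\Psi\big((G'h')_a/k\big)\le8k^{-1/4}EF.$$
Together these give $k\,\mathsf{KL}(Ap\|u)\le4\sum_a\Psi((Gh)_a/k)\le CEF/L$, which proves (5). ∎

## B Proof of Theorem 1, upper bound

The main step is a bound for $q^{\rm sh}$ under Poisson sampling.

**Lemma 9.** *Let $n\ge1$, $N\sim\mathrm{Poi}(n)$ and $J\ge\max\{J_n(p),L^{3/4}\}$. Then*
$$\mathbb E\,R_N(p,q^{\rm sh})\le(1+CL^{-1/7})\Big(1+\frac{\log n}{2L}\Big)J.$$

*Proof of Theorem 1.* Write $R=R_n(\mathcal P_p)$. The cumulative risk of (3) exceeds that of its uniform component by at most $-\log(1-2\alpha)\le e^{-\sqrt L}$. It exceeds that of either other component by at most $\log(1/\alpha)\le2\sqrt L$.

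*Case 1: $R\le L^{3/4}$.* Summing Lemma 3 over $t<n$ gives $R\ge(1-CL^{-1/4})\,n\,\mathsf{KL}(p\|u)$. The uniform component has cumulative risk $n\,\mathsf{KL}(p\|u)$, so the theorem follows.

In the other two cases $R>L^{3/4}$, so the mixing cost $2\sqrt L$ is at most $2L^{-1/4}R$.

*Case 2: $R>L^{3/4}$ and $n\le\sqrt L$.* A sequence with $D$ distinct categories has $(k)_D=k(k-1)\cdots(k-D+1)$ relabelings. They are equally likely under $q^*$, so $q^*[x^n]\le1/(k)_D$. From its definition, $q^{\rm AD}[x^n]\ge(2n)^{-n}/(k)_D$. Hence
$$R_n(p,q^{\rm AD})\le R+n\log(2n)\le(1+CL^{-1/4}\log L)R.$$

*Case 3: $R>L^{3/4}$ and $n>\sqrt L$.* Let $n'=n+\lceil n^{2/3}\rceil$ and $N\sim\mathrm{Poi}(n')$. Chebyshev's inequality gives $\Pr(N<n)\le2n^{-1/3}\le2L^{-1/6}$. Cumulative risk is nonnegative and non-decreasing, so
$$R_n(p,q^{\rm sh})\le(1+CL^{-1/6})\,\mathbb E\,R_N(p,q^{\rm sh}).$$
Set $J=\kappa(n'/n)R$. Then $L^{3/4}\le J\le(1+CL^{-1/6})R$. By Theorem 2 and concavity, $J\ge J_{n'}(p)$. Lemma 9, applied at $n'\le2n$, completes the proof. ∎

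It remains to prove Lemma 9. Write $\lambda_j=np_j$ and $P_j=\mathrm{Poi}(\lambda_j)$, so that $\sum_j\mathsf{KL}(P_j\|f)\le J$. Choose a category $o$ with $\mathsf{KL}(P_o\|f)\le J/k$.

Let $\eta=L^{-1/12}$. Partition the line into intervals of length $\eta$, one of them centered at $\sqrt{\lambda_o}$. A *cell* is the set of categories whose $\sqrt{\lambda_j}$ lie in one interval, when that set is nonempty. Index the cells in increasing order by $c=-K_-,\dots,K_+$, with $o$ in cell $0$. Let $K$ be the number of cells. Cell $c$ has size $m_c$, total $T_c=\sum_{j\in c}\lambda_j$ and mean $\bar\lambda_c=T_c/m_c$. Let $M$ be the number of gaps longer than $L$ between consecutive sorted values of $\sqrt{\lambda_j}$.

### B.1 Counting cells and gaps

**Lemma 10.** *We have*
$$M\le\frac{J+1}L,\qquad K\le CJL^{-1/6},\qquad\sum_{c\ne0}\log(Lm_c)\le CJL^{-1/7}.$$

*Proof.* The long gaps split the categories into $M+1$ clusters, of sizes $s_0,\dots,s_M$. Let $j$ be uniform and $Y\sim P_j$. By (T3), the cluster of $j$ can be recovered from $Y$ with error probability at most $2e^{-L^2/4}$. By (T4),
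$$J\ge k\,I(j;Y)\ge\sum_is_i\log(k/s_i)-1\ge ML-1.$$
The last step holds because the sum is concave in $(s_i)$, and so is smallest at $(1,\dots,1,k-M)$. This is the first bound.

Let $\mathrm{Hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, which is at most $\mathsf{KL}(P\|Q)$. Put $r=L^{1/4}$. Take a maximal set $S\not\ni o$ such that the values $\sqrt{\lambda_i}$, $i\in S\cup\{o\}$, are pairwise more than $r$ apart. For these $i$, the sets $B_i=\{y:|\sqrt y-\sqrt{\lambda_i}|\le r/2\}$ are disjoint, and $P_i(B_i^c)\le2e^{-r^2/4}$. Therefore
$$\beta:=\sum_{i\in S}f(B_i)\le f(B_o^c)\le2P_o(B_o^c)+2\,\mathrm{Hel}^2(P_o,f)\le4e^{-\sqrt L/4}+2J/k,$$
and also $\beta\le1$. Data processing gives $\mathsf{KL}(P_i\|f)\ge\frac12\log(1/f(B_i))-\log2$. If $S$ is nonempty, we sum over $S$ and apply Jensen's inequality:
$$J\ge|S|\Big(\tfrac12\log(|S|/\beta)-\log2\Big).$$
If $J\le\sqrt k$, then $\log(1/\beta)\ge\sqrt L/5$. If $|S|\ge k^{1/4}$, then $\log|S|\ge L/4$. In both cases $|S|\le CJ/\sqrt L$. In the remaining case, $|S|<k^{1/4}\le J/\sqrt L$. By maximality of $S$,
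$$K\le(|S|+1)(2r/\eta+2)\le CJL^{-1/6}.$$

Finally, the triangle inequality gives $\sum_j\mathrm{Hel}^2(P_j,P_o)\le4J$. Outside cell $0$,
$$\mathrm{Hel}^2(P_j,P_o)=2\big(1-e^{-(\sqrt{\lambda_j}-\sqrt{\lambda_o})^2/2}\big)\ge\eta^2/8.$$
So $\sum_{c\ne0}m_c\le32J/\eta^2$. The third bound now follows from $\log(Lm)\le2\log L+m/L$. ∎

### B.2 Collapsing a cell

The next lemma shows that replacing a cell by its mean has a small *relative* cost. An absolute bound would not suffice, since cell $0$ may hold almost all categories. Let $f_c$ be the average of the $P_j$ in cell $c$, and put
$$I_c=\sum_{j\in c}\mathsf{KL}(P_j\|f_c),\qquad V_c=\sum_{j\in c}\ell(\lambda_j,\bar\lambda_c).$$
By (T5), $\sum_cI_c\le J$ and $V_c-I_c=m_c\,\mathsf{KL}(f_c\|\mathrm{Poi}(\bar\lambda_c))$.

**Lemma 11.** *For every cell, $V_c-I_c\le C\eta^2I_c$.*

*Proof.* Since $\eta$ is small, it suffices to show $V_c-I_c\le29\eta^2V_c$. We may assume $\bar\lambda_c>0$.

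Suppose first that some $\sqrt{\lambda_j}$ in the cell is at most $2\eta$. Then all its $\lambda_j$ lie in $[0,9\eta^2]$. Let $\varphi(x)=1-e^{-x}$. For $a,b$ in this interval,
$$\ell(\varphi(a),\varphi(b))=\int_b^a\frac{(\varphi(a)-\varphi(x))\varphi'(x)}{\varphi(x)}\,dx\ge e^{-18\eta^2}\int_b^a\frac{a-x}{x}\,dx=e^{-18\eta^2}\ell(a,b).$$
Choose $b$ so that $\varphi(b)$ is the cell average of $\varphi(\lambda_j)$. Data processing through the event that the count is nonzero, followed by (T2), gives
$$I_c\ge\sum_{j\in c}\ell(\varphi(\lambda_j),\varphi(b))\ge e^{-18\eta^2}V_c.$$

Otherwise, all ratios of rates within the cell are at most $9/4$. Put $x_j=(\lambda_j-\bar\lambda_c)/\sqrt{\bar\lambda_c}$. Then $\sum_{j\in c}x_j=0$ and $|x_j|\le\frac52\eta$. By (T1), $\sum_{j\in c}x_j^2\le\frac92V_c$. We bound KL by the $\chi^2$ divergence, and use $e^y\le1+y+y^2$ for $|y|\le1$:
$$V_c-I_c\le\frac1{m_c}\sum_{i,j\in c}(e^{x_ix_j}-1)\le\frac1{m_c}\Big(\sum_{j\in c}x_j^2\Big)^2\le\frac{25}4\eta^2\cdot\frac92V_c.\qquad∎$$

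### B.3 Proof of Lemma 9

*Choosing a coded shape.* Pick $\sigma\in(\frac12,1]$ and an integer $b\ge0$ such that $\sigma2^b=\sqrt{\max\{T_0,1\}}$. Use the cell sizes $m_c$, together with $a_0=2^b$ and $a_c=\lfloor\sqrt{T_c}/\sigma\rfloor+1$ for $c\ne0$. For every $c$,
$$\sqrt{T_c}\le\sigma a_c\le\sqrt{T_c}+1.$$
Put $v_c=\sigma^2a_c^2/m_c$. Then $0\le\sqrt{v_c}-\sqrt{\bar\lambda_c}\le1$. By (T1), $\ell(T_c,m_cv_c)\le4$.

*Its prior mass.* Let $\Delta_c=|\sqrt{\bar\lambda_c}-\sqrt{\bar\lambda_{c'}}|$. Then
$$|z_c|\le1+\sigma^{-1}\sqrt{m_c}\,|\sqrt{v_c}-\sqrt{v_{c'}}|\le1+2\sqrt{m_c}\,(\Delta_c+1).$$
Always $\Delta_c\le\sqrt n$, and $\Delta_c\le L+1$ for all but at most $M$ indices. Also $b\le\log_2(2\sqrt n)$, and $-\log\omega(z)\le\log(|z|+2)+2\log\log(|z|+2)+C$. Substituting in (2) and using Lemma 10,
$$\begin{aligned}\log\frac1\Omega&\le M\big(\tfrac12\log n+C\log\Lambda\big)+C\sum_{c\ne0}\log(Lm_c)+CK+C\log\Lambda\\&\le\frac{J\log n}{2L}+CL^{-1/7}\,\frac{\Lambda}{L}\,J.\end{aligned} \tag{6}$$
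The last line uses $J\ge L^{3/4}$ and $\log\Lambda/\Lambda\le\log L/L$.

*Its risk.* Multiplying all weights by $\sigma^2$ does not change their normalization. This is why $\sigma$ need not be encoded. We may therefore take the weights $W_j$ to be i.i.d. with law $\sum_c(m_c/k)\delta_{v_c}$. Let $g=\sum_c(m_c/k)\,\mathrm{Poi}(v_c)$.

Consider a sequence $x$ of length $t$ with counts $\mu_j$. With $W_+=\sum_jW_j$, the inequality $\ell(t,W_+)\ge0$ says that $W_+^{-t}\ge(e/t)^te^{-W_+}$, where $(e/t)^t=1$ at $t=0$. By independence of the weights,
$$q^{\rm sh}[x]\ge\Omega\;\mathbb E\Big[W_+^{-t}\prod_jW_j^{\mu_j}\Big]\ge\Omega\,(e/t)^t\prod_j\mu_j!\,g(\mu_j).$$
On the other hand, $p[x]=e^nn^{-t}\prod_j\mu_j!\,P_j(\mu_j)$. Hence
$$\log\frac{p[x]}{q^{\rm sh}[x]}\le\log\frac1\Omega+\ell(t,n)+\sum_j\log\frac{P_j(\mu_j)}{g(\mu_j)}.$$
Take expectations under Poisson sampling. By (T1), $\mathbb E\,\ell(N,n)\le1$. By (T5),
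$$\mathbb E\,R_N(p,q^{\rm sh})\le\log\frac1\Omega+1+J+k\,\mathsf{KL}(f\|g). \tag{7}$$
Joint convexity of KL, then (T5) and (T2), give
$$k\,\mathsf{KL}(f\|g)\le\sum_cm_c\,\mathsf{KL}(f_c\|\mathrm{Poi}(v_c))=\sum_c\big(V_c-I_c+\ell(T_c,m_cv_c)\big).$$
By Lemmas 10 and 11, this is at most $C\eta^2J+4K\le CJL^{-1/6}$. Insert this and (6) into (7), and use $\Lambda/L\le2(1+\frac{\log n}{2L})$. ∎

## C Proof of Theorem 6, excess risk

If $n<L^8$, the risk is at most $L\le L^9/n$. So assume $n\ge L^8$. In this appendix we write
$$\lambda_j=n_1p_j,\qquad w=n_2/n_1\in[L^{-7},3L^{-7}],\qquad s=3\sqrt L,\qquad R=R_n(\mathcal P_p)=Ld^*.$$
For a set $B$ of categories, $T_B$ and $V_B$ are as in (T2).

Normalizing the weights (4) can only help, since
$$\sum_j\ell(\lambda_j,W_j)=n_1\mathsf{KL}(p\|q^{\rm bin})+\ell\Big(n_1,\sum_jW_j\Big).$$
By (T2), a crowded bin contributes $V_B+\ell\big(T_B,n_1\frac{\nu_B+1}{n_2+1}\big)$ to the left side, where $\nu_B=\sum_{j\in B}\nu_j$.

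Given the first $n_1$ samples, $\nu_B$ is binomial with parameters $n_2$ and $\theta=T_B/n_1$. We have $\mathbb E\frac{\theta(n_2+1)}{\nu_B+1}\le1$ and $\mathbb E\frac{\nu_B+1}{n_2+1}\le\theta+\frac1{n_2+1}$. By Jensen's inequality, the second term has conditional mean at most $n_1/(n_2+1)\le L^7$. Thus
$$n_1r_n(p,q^{\rm bin})\le\mathbb E\Big[\sum_{\text{bins }B}V_B+L^7\,\#\{\text{crowded bins}\}+\sum_{j\text{ in thin bins}}\ell(\lambda_j,W_j)\Big]. \tag{8}$$

Let $Z=\max_j|\sqrt{\mu_j}-\sqrt{\lambda_j}|$ and $\mathcal E=\{Z\le s\}$. By (T3), $\Pr(\mathcal E^c)\le2k^{-8}$ and $\mathbb E(Z+4)^8\le Ck$.

By (T1), each term of the last sum in (8) is at most $(Z+4)^4$. Likewise $V_B\le|B|(Z+4)^4$, as one sees from (T2) with $b=\max\{\mu_i,1\}$ for any $i\in B$. The middle term is at most $k$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $1$ to (8). We now bound the three terms on $\mathcal E$.

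### C.1 The oracle gains little within a bin

**Lemma 12.** $\ \mathbb E\big[\mathbb 1_{\mathcal E}\sum_BV_B\big]\le(1+CL^{-2})\,n_1r_n(\mathcal P_p)$.

*Proof.* Call $j$ *good* if $|\nu_j-w\lambda_j|\le L\sqrt{w\lambda_j}$. Given the first $n_1$ samples, each category is good with probability at least $1-L^{-2}$, by Chebyshev's inequality.

For a sample $x\in[k]^n$, let $x^{ij}$ be the sample with labels $i$ and $j$ exchanged. We claim that if $x\in\mathcal E$, and $i,j$ are good and share a bin, then
$$p[x]\le(1+CL^{-2})\,p[x^{ij}]. \tag{9}$$

Put $y=\sqrt{\mu_i}$. Suppose first that $y<4s$. Then $|\mu_i-\mu_j|\le L^{-3}(8s+1)<1$. Moreover $\lambda_i,\lambda_j\le CL$, so goodness gives $\nu_i,\nu_j\le CL^{-2}<1$. The two categories therefore have equal total counts, and $p[x]=p[x^{ij}]$.

Now suppose that $y\ge4s$. Both $\sqrt{\lambda_i}$ and $\sqrt{\lambda_j}$ are within $s+L^{-3}$ of $y$. Hence
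$$\Big|\log\frac{\lambda_i}{\lambda_j}\Big|\le\frac{Cs}y,\qquad|\mu_i-\mu_j|\le3L^{-3}y,\qquad|\nu_i-\nu_j|\le Cwsy+CL\sqrt w\,y\le CL^{-5/2}y.$$
Since $\log(p[x]/p[x^{ij}])=(\mu_i+\nu_i-\mu_j-\nu_j)\log(\lambda_i/\lambda_j)$, claim (9) follows.

Let $\delta_i(x)=n_1q_i^*(x)$, so that $\delta_i(x^{ij})=\delta_j(x)$. Let $\chi_{ij}(x)$ equal $1/|B|$ if $i$ and $j$ share a bin $B$, and $0$ otherwise. Then $\sum_j\chi_{ij}=1$ and $\chi_{ij}(x^{ij})=\chi_{ij}(x)$. The substitution $x\mapsto x^{ij}$ gives
$$n_1r_n(\mathcal P_p)=\sum_{i,j}\sum_xp[x]\,\chi_{ij}(x)\,\ell(\lambda_i,\delta_i(x))=\sum_{i,j}\sum_xp[x^{ij}]\,\chi_{ij}(x)\,\ell(\lambda_i,\delta_j(x)).$$
All terms are nonnegative, so we may keep only those covered by (9). Let $G$ be the set of good categories in the bin $B$. By (T2), $\sum_{i\in G}\ell(\lambda_i,\delta_j)\ge V_G$ for each $j\in G$. Therefore
$$(1+CL^{-2})\,n_1r_n(\mathcal P_p)\ge\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_B\frac{|G|}{|B|}V_G\Big]. \tag{10}$$

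It remains to restore the categories that are not good. Let $\bar\lambda=T_B/|B|$ and $U=\sum_{i\in B\setminus G}\ell(\lambda_i,\bar\lambda)$. We claim that
$$\frac{|G|}{|B|}V_G\ge\frac{|G|}{|B|}V_B-3U. \tag{11}$$
This is trivial if $G$ is empty or $\bar\lambda=0$. Otherwise, put $\xi=|G|\bar\lambda-T_G$. By (T2) and (T1),
$$V_G\ge V_B-U-\frac{\xi^2}{|G|\bar\lambda},\qquad U\ge\ell\big(T_{B\setminus G},|B\setminus G|\bar\lambda\big)\ge\frac{\xi^2}{2|B|\bar\lambda}.$$
These imply (11).

The bins and the event $\mathcal E$ depend only on the first $n_1$ samples. Given those samples, the right side of (11) has mean at least $(1-4L^{-2})V_B$. Substituting in (10) proves the lemma. ∎

Since $n_1r_n(\mathcal P_p)\le R$, the first term of (8) contributes at most $n_1r_n(\mathcal P_p)+Cd^*/L$ on $\mathcal E$.

### C.2 Charging the other terms to the oracle

The *neighborhood* of $j$ is $\{i:|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\le2s\}$. Let $N_j$ be its size.

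**Lemma 13.** $\ \sum_j\log(k/N_j)\le\kappa R+1$.

*Proof.* Let $j$ be uniform and $Y\sim\mathrm{Bin}(n_1,p_j)$. Lemma 14, applied to the first $n_1$ samples, gives $k\,I(j;Y)\le\kappa R$.

Consider the list $\{i:|\sqrt{\lambda_i}-\sqrt Y|\le s\}$. It contains $j$ except with probability at most $\varepsilon=2k^{-9}$. When it contains $j$, it has at most $N_j$ members. With $H_2$ the binary entropy,
$$H(j\mid Y)\le H_2(\varepsilon)+\varepsilon L+\frac1k\sum_i\log N_i.$$
The first two terms sum to at most $1/k$, and $I(j;Y)=L-H(j\mid Y)$. ∎

Call $j$ *central* if $N_j>k/2$. Any two central categories have intersecting neighborhoods, so all central $\sqrt{\lambda_j}$ lie in one interval of length $4s$. By Lemma 13, at most $C(R+1)$ categories are not central.

*Crowded bins.* On $\mathcal E$, the central categories occupy at most $CsL^3\le CL^{7/2}$ bins. At most $C(R+1)L^{-9}$ other bins are crowded. The second term of (8) thus contributes at most $CL^{11}+Cd^*/L$.

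*Thin bins.* On $\mathcal E$, each category in a thin bin has loss at most $(s+4)^4\le CL^2$. Call $j$ *isolated* if $N_j\le L^{17}$. We distinguish three kinds of categories.

1. *Not isolated.* Take a maximal set of these whose $\sqrt{\lambda_j}$ are pairwise more than $4s$ apart. Their neighborhoods are disjoint and have more than $L^{17}$ members each. At most two of these neighborhoods contain a central category. So the set has at most $2+C(R+1)L^{-17}$ members.

   By maximality, on $\mathcal E$ the categories that are not isolated occupy at most $CL^{7/2}(1+RL^{-17})$ bins. A thin bin holds fewer than $L^9$ categories. Their total loss is thus at most $CL^{29/2}(1+RL^{-17})\le CL^{15}+Cd^*/L$.

2. *Isolated, with $\lambda_j<L^3$.* An interval of length $2s$ contains $\sqrt{\lambda_j}$ for at most $L^{17}$ isolated categories. So there are at most $CL^{18}$ categories of this kind, with total loss at most $CL^{20}$.

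3. *Isolated, with $\lambda_j\ge L^3$.* On $\mathcal E$, such a category in a thin bin has $W_j=\mu_j-\frac12\ge(1-C/L)\lambda_j$. By (T1), its expected contribution is at most
$$(1+C/L)\,\frac{\mathbb E(\mu_j-\frac12-\lambda_j)^2}{2\lambda_j}\le\frac12+\frac CL.$$
By Lemma 13, the number of isolated categories is at most
$$\frac{\kappa R+1}{L-17\log L}\le\Big(1+\frac{C\log L}L\Big)d^*+1.$$

Adding all contributions to (8) gives
$$n_1r_n(p,q^{\rm bin})\le n_1r_n(\mathcal P_p)+\Big(\frac12+\frac{C\log L}L\Big)d^*+CL^{20}.$$
Dividing by $n_1\ge(1-2L^{-7})n$ proves Theorem 6. ∎

## D Proofs of lower bounds

### D.1 Proof of Theorem 4

First suppose that $m=1$ and $n<\Lambda^5$. Some point mass $p$ has $r_0(p,q)\ge L$, and its permutation class has cumulative risk $L$. Since $\frac12\log n\le\frac52\log\Lambda$, the theorem follows.

Now let $n\ge(m\Lambda)^5$, and put $\tau=\sqrt{\Lambda/n}\le1/(64m^2)$. Let $\mathcal F_0$ consist of the distributions with
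$$p_j\in2\tau\mathbb Z\cap\Big[\frac{2j}{8m^2},\frac{2j+1}{8m^2}\Big],\qquad j=1,\dots,m,$$
whose other probabilities are all equal. The first $m$ probabilities sum to at most $3/8$. Each of the others is at most $1/(k-m)\le1/(8m^2)$. Let $\mathcal F$ consist of all relabelings of members of $\mathcal F_0$. Then
$$|\mathcal F_0|\ge(32m^2\tau)^{-m},\qquad(k/2)^m|\mathcal F_0|\le|\mathcal F|\le e^{m\Lambda}.$$
Each $p\in\mathcal F$ has at most $k^m$ relabelings, so $R_n(\mathcal P_p)\le mL$.

Distinct members of $\mathcal F$ differ by at least $2\tau$ in some coordinate. By Hoeffding's inequality, the empirical distribution identifies $p$ except with probability at most $2ke^{-2\Lambda}$. For $p$ uniform on $\mathcal F$, (T4) gives
$$I(p;X^n)\ge\log|\mathcal F|-2\ge m\big(L+\tfrac12\log n-C\log(m\Lambda)\big).$$
By (T5), the average of $R_n(p,q)$ over $\mathcal F$ is at least $I(p;X^n)$. ∎

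### D.2 Proof of Theorem 8

(a) Take the family $\mathcal F_0$ above, constructed for $n=k$, and let $p$ be uniform on it. The same argument gives $I(p;X^k)\ge m(\frac12L-C\log(mL))$.

Put $t_0=\lceil(mL)^5\rceil<k$. The counts of the first $m$ categories are sufficient for $p$, so $I(p;X^{t_0})\le m\log(t_0+1)$. The average of $r_t(p,q)$ is at least the Bayes risk $I(p;X_{t+1}\mid X^t)$. Therefore
$$\sum_{t=t_0}^{k-1}\mathbb E\,r_t(p,q)\ge I(p;X^k)-I(p;X^{t_0})\ge m\big(\tfrac12L-C\log(mL)\big).$$
Since $\sum_{t=t_0}^{k-1}1/t\le L$, some $n\in[t_0,k)$ and some $p\in\mathcal F_0$ satisfy the claimed lower bound. As above, $d_n^*(p)\le m$.

Distinct relabelings of $p$ differ by at least $1/(8m^2)$ in some coordinate. So $n\ge t_0$ samples identify $p^\pi$ except with probability at most $2ke^{-L^5/128}$. By (1) and (T4), $r_n(\mathcal P_p)\le H(p^\pi\mid X^n)\le e^{-L^2}$.

(b) Let $n$ be the smallest integer with $z:=k(1-1/k)^n\le\frac14$. Then $z\ge\frac18$ and $n\ge kL$. Let $u^{(j)}$ be uniform on $[k]\setminus\{j\}$. Both $u$ and $u^{(j)}$ have at most $k$ relabelings, so both have $d^*\le1$.

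Under $u^{(j)}$, let $Y$ be the number of unseen categories other than $j$. The oracle's loss is $\frac{Y}{k-1}\log(1+1/Y)\le\frac{Y}{k-1}$, read as zero when $Y=0$. Its risk is therefore at most $(1-\frac1{k-1})^n\le z/k$.

Put $\theta=\frac1k\sum_j\mathbb E_{u^{(j)}}[q_j]$. If $\theta>1/(2k)$, we use $\mathsf{KL}(u^{(j)}\|q)\ge q_j$. It shows that some $u^{(j)}$ has excess risk at least $1/(4k)$.

Otherwise, consider sampling from $u$. Category $j$ is unseen with probability $z/k$, and conditionally on this the sample is i.i.d. from $u^{(j)}$. By Jensen's inequality,
$$r_n(u,q)\ge\frac zk\sum_j\mathbb E_{u^{(j)}}\,\ell(1/k,q_j)\ge z\,\ell(1/k,\theta)\ge\frac{\log2-\frac12}{8k}\ge\frac1{50k}.$$
Since $r_n(\mathcal P_u)=0$, in either case the excess risk is at least $1/(50k)\ge L/(50n)$. ∎

## E Tools

For $a,b\ge0$, the function $\ell(a,b)=a\log(a/b)-a+b$ equals $\mathsf{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))$. It is nonnegative and convex, and $\mathsf{KL}(p\|q)=\sum_j\ell(p_j,q_j)$.

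**(T1)** Taylor's theorem and $\log x\le x-1$ give
$$\max\Big\{(\sqrt a-\sqrt b)^2,\ \frac{(a-b)^2}{2\max\{a,b\}}\Big\}\le\ell(a,b)\le\min\Big\{\frac{(a-b)^2}b,\ \frac{(a-b)^2}{2\min\{a,b\}}\Big\}.$$
In particular, $\ell(a,b)\le(2+|\sqrt a-\sqrt b|)^4$ when $b\ge1$.

**(T2)** For rates $(\lambda_j)_{j\in B}$, let $T_B=\sum_{j\in B}\lambda_j$ and $V_B=\sum_{j\in B}\ell(\lambda_j,T_B/|B|)$. For every $b\ge0$,
$$\sum_{j\in B}\ell(\lambda_j,b)=V_B+\ell(T_B,|B|b).$$

**(T3)** If $Y$ is Poisson or binomial with mean $\lambda$, then $\Pr(|\sqrt Y-\sqrt\lambda|\ge z)\le2e^{-z^2}$. This follows from (T1) and the Chernoff bound $e^{-\ell(y,\lambda)}$ on each tail.

**(T4)** (Fano's inequality.) Suppose a variable with at most $M$ values can be guessed from $Y$ with error probability at most $\varepsilon\le\frac12$. Then its entropy given $Y$ is at most $H_2(\varepsilon)+\varepsilon\log M$.

**(T5)** If $f_B$ is the average of the distributions $(P_j)_{j\in B}$, then for every distribution $g$,
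$$\sum_{j\in B}\mathsf{KL}(P_j\|g)=\sum_{j\in B}\mathsf{KL}(P_j\|f_B)+|B|\,\mathsf{KL}(f_B\|g).$$

**Lemma 14** ([BC24])**.** *Let $k\ge2$, let $\pi$ be a uniform permutation of $[k]$, and let $Y$ be any observation. With $\kappa=k\log k/\log k!$,*
$$\sum_{a=1}^kI(\pi(a);Y)\le\kappa\,I(\pi;Y).$$

*Proof.* Corollary 1.14 of [BC24], at exponent $\kappa$, states that the permanent of a nonnegative $k\times k$ matrix is at most the product of the $\ell_\kappa$ norms of its rows.

Let a random permutation have entropy $H$ and marginals $A_{aj}$. The rows of the matrix $(A_{aj}^{1/\kappa})$ have unit $\ell_\kappa$ norm, so its permanent is at most $1$. Gibbs' inequality then gives $H+\kappa^{-1}\sum_{a,j}A_{aj}\log A_{aj}\le0$.

Apply this to the posterior of $\pi$ and average over $Y$. We get $\kappa H(\pi\mid Y)\le\sum_aH(\pi(a)\mid Y)$. Subtracting both sides from $\kappa\log k!=k\log k$ proves the lemma. ∎
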